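# What else the odor could be: Metamers of nonlinear receptor arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An odor can be decoded only if no substantially different mixture evokes the same receptor responses. We determine when such mixtures, or metamers, exist for sparse random receptor arrays. Ligands contribute to finitely many receptor sites through continuous dose-response curves, and the response is any continuous function of these sites. The odor contains $K$ of $N_L$ odorants, each odorant binds each receptor independently with probability $\lambda/K$, and the number of receptors is proportional to $K\ln(N_L/K)$. For large $K$ and $N_L/K$, we find the exact set of response statistics attainable by mixtures with bounded concentrations and total amount $O(K)$. We assume neither convexity nor a bound on the number of components. This gives a sharp metamer threshold for each response law, and a formula for the best penalized fit to noisy responses. For competitive binding with antagonism and inhibition, the threshold is given by an averaged Cramér transform. When the components of the odor have equal concentrations, such receptors are worth at most $1+\ln 2$ nats each. Receptors with equal affinities and Hill coefficients 1, 2 and 3 are instead worth $(\frac12+o(1))\ln\lambda$ nats as $\lambda\to\infty$.

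## I. Introduction

A nose represents mixtures drawn from a very large set of odorants using a few hundred receptor types. Each receptor binds many odorants, and this distributed code has been studied as a form of compressed sensing [1–3]. Receptors, however, do not simply add their inputs. Ligands compete for binding sites, antagonize one another, and interact noncompetitively [4–6]. Chemically different mixtures can also smell alike [7]. How many receptors are needed to prevent such confusions, and how does the answer depend on the nonlinearity?

Singh, Tchernookov and Balasubramanian [3] proposed a decoder that discards odorants binding to silent receptors and then solves for the remaining concentrations. It imposes no sparsity on its answer, and relies only on consistency with the responses. They estimated its performance for excitatory competitive binding, and left suppression and inhibition open. Every decoder of this kind is limited by the set of all mixtures consistent with the responses. Here we compute the asymptotic statistics of that set.

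Earlier results cover particular cases. For binary responses, elimination is the COMP algorithm of group testing [8]. For linear Gaussian measurements, linear programming needs about $2K\ln(N_L/K)$ measurements [9]. Other linear arrays have recovery guarantees based on expansion, nullspace properties or minimum-ratio estimators [10–12]. Exact limits for nonlinear measurements are known when the decoder is given the sparsity or the signal distribution [13,14]. Best fits by sparse combinations with a single amplitude have been analyzed for Gaussian matrices [15,16]. A question close to ours, which empirical distributions a random matrix can produce, arises in projection pursuit [17,18].

We treat a general nonlinear response, and let competing mixtures have any number of components at any concentrations, subject only to bounds on each concentration and on the total. The resulting problem is not convex. Our main result (Theorem 1) solves it for sparse arrays with independent entries, when $1\ll K\ll N_L$. We then evaluate the answer for competitive binding (Theorem 2) and for an array with several Hill coefficients (Theorem 3). These results concern macroscopic errors: we neglect a total concentration $o(K)$ and a vanishing fraction of receptors.

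Several ingredients are borrowed. Our constraints have the form of the multivariate covering lemma [19], and their dual resembles the generalized random energy model [20]. We use Maurey's random rounding [21], and a planting argument combined with Marton's inequality [22]. The Cramér transform enters as it does in the work of Dyer, Füredi and McDiarmid on random polytopes [23]. All proofs are in the Supplementary Information (SI).

## II. Results

### A. Receptors and mixtures

There are $N_L$ odorants and $N_R$ receptors. We take the limit

$$K\to\infty,\qquad N_L/K\to\infty,\qquad \frac{N_R}{K\ln(N_L/K)}\to m\in(0,\infty),\tag{1}$$

with everything else fixed.

Each odorant $j$ binds each receptor $i$ independently with probability $s=\lambda/K$. We then write $j\sim i$. A bound pair has a type $\sigma_{ij}$, such as an affinity and an efficacy, drawn independently from a law $\nu$ on a compact metric space $\Sigma$. Receptors also carry independent, identically distributed labels $\xi_i$ in a compact metric space. These can hold receptor parameters or noise.

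A mixture $c\in[0,1]^{N_L}$ produces the drive and response

$$u_i(c)=\sum_{j\sim i}c_j\,\psi(\sigma_{ij},c_j)\in\mathbb R^r,\qquad R_i(c)=F(\xi_i,u_i(c)),\tag{2}$$

where $\psi$ and $F$ are continuous. The competitive binding model of [3] has $r=1$, $\psi$ equal to the affinity, and $F=u/(1+du)$. Further coordinates of $u$ can describe antagonists or allosteric sites, and products of coordinates in $F$ can describe synergy. A factor $c^{n-1}$ in $\psi$ gives a Hill coefficient $n\ge1$.

The true odor $c^*$ is supported on a set $\mathcal K$ of $K$ odorants, independent of the array. Its concentrations are drawn independently from a law $\gamma$ on $(0,1]$. We call the other odorants *foreign*. Fix $B>0$. A *candidate* is any $c\in[0,1]^{N_L}$ with $\sum_{j\notin\mathcal K}c_j\le BK$. It may depend on the array and may contain every odorant.

We summarize a candidate by three measures, $\Theta(c)=(\pi,\mu,\Gamma)$:

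$$\pi=\frac1K\sum_{j\in\mathcal K}\delta_{(c^*_j,c_j)},\qquad \mu=\frac1K\sum_{j\notin\mathcal K}c_j\,\delta_{c_j},\qquad \Gamma=\frac1{N_R}\sum_i\delta_{(\xi_i,\,u_i(c^*),\,u_i(c))}.\tag{3}$$

Here $\pi$ records how the true components were altered, $\mu$ records what was added, and $\Gamma$ records what the receptors see. The distance between two summaries is the sum of the three bounded-Lipschitz distances, which metrizes weak convergence.

### B. Identifying attainable responses

A *recipe* consists of a law $\pi$ on $[0,1]^2$ with first marginal $\gamma$, and finitely many classes $k=1,\dots,n$. Class $k$ stands for $\eta_kK$ foreign odorants at concentration $c_k\in(0,1]$. We require $\eta_k>0$ and $\sum_k\eta_kc_k\le B$, and write $\eta(A)=\sum_{k\in A}\eta_k$.

If these odorants were chosen at random, one receptor would see a configuration $(\omega_0,\dots,\omega_n)$ with independent parts:

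- $\omega_0$ consists of the label $\xi$ and an independent Poisson process of points $(\sigma,c^*,c)$ with intensity $\lambda\,\nu\otimes\pi$.
- $\omega_k$, for $k\ge1$, is a Poisson process of types with intensity $\lambda\eta_k\nu$.

Call this law $P$. Through Eq. (2), a configuration determines the true drive $U^*$ and the candidate drive $U$.

Choosing the odorants deliberately can produce a different law $Q$. Let $Q_A$ be its marginal on $\omega_0$ and $(\omega_k)_{k\in A}$, and let $D$ denote relative entropy. We call $Q$ *admissible* if

$$m\,D(Q_A\|P_A)\le\eta(A)\qquad\text{for every }A\subseteq\{1,\dots,n\}.\tag{4}$$

The case $A=\emptyset$ says that $\omega_0$ keeps its law. Let $\mathcal A_m$ be the closure of the set of triples

$$\Big(\pi,\ \sum_k\eta_kc_k\delta_{c_k},\ \mathrm{Law}_Q(\xi,U^*,U)\Big)$$

over all recipes and admissible laws. This set is compact, and it shrinks as $m$ grows.

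**Theorem 1.** *In the limit (1), the Hausdorff distance between $\{\Theta(c):c\text{ a candidate}\}$ and $\mathcal A_m$ tends to zero in probability.*

Equation (4) is a budget. Selecting the odorants of the classes in $A$ supplies $\eta(A)K\ln(N_L/K)$ nats of choice. Making the receptors follow $Q_A$ costs $N_RD(Q_A\|P_A)$ nats. Every group of classes must pay for its own effect, and the theorem says that there is no other obstruction. Mixtures with far more than $K$ components appear through the closure. An atom of $\mu$ at zero represents a background of many trace components.

### C. Identifying odor composition

Define the composition error and the response discrepancy by

$$\mathrm{err}(c)=\frac{\|c-c^*\|_1}{K},\qquad \Delta(c)=\frac1{N_R}\sum_i\min\{1,|R_i(c)-R_i(c^*)|\}.$$

Both are continuous functions of $\Theta(c)$. A *metamer* is a point of $\mathcal A_m$ with $\Delta=0$ and $\mathrm{err}>0$. Let $m_*$ be the supremum of the values of $m$ for which one exists, and call $\kappa=1/m_*$ the *capacity* per receptor. Theorem 1 and compactness give the following.

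**Corollary 1.** *For every response law (2):*

1. *If $m\kappa<1$, there are $\varepsilon>0$ and candidates $c$ such that $\mathrm{err}(c)\ge\varepsilon$ with probability tending to one, and $\Delta(c)\to0$ in probability.*
2. *If $m\kappa>1$, then for each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every candidate with $\Delta(c)\le\delta$ has $\mathrm{err}(c)\le\varepsilon$.*

The transition therefore occurs at $\kappa N_R=K\ln(N_L/K)$. In general $\kappa$ may depend on $B$.

### D. Noise and fitting

With noisy responses, a decoder typically minimizes a loss plus a penalty. Let $\rho(\xi,u^*,u)$ be a bounded continuous loss, and let $\mathrm{Pen}(\pi,\mu)$ be a continuous penalty. Neither needs to be convex.

Given a recipe and $x\in(0,\infty)^n$, relabel the classes so that $x_1\ge\dots\ge x_n$. Define

$$X_n=\rho(\xi,U^*,U),\qquad X_{k-1}=-x_k\ln \mathbb E_k\,e^{-X_k/x_k},\tag{5}$$

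where $\mathbb E_k$ averages over $\omega_k$ under $P$.

**Corollary 2.** *In probability,*

$$\min_c\Big[\int\rho\,d\Gamma+\mathrm{Pen}\Big]\ \longrightarrow\ \inf_{\text{recipes}}\Big\{\mathrm{Pen}+\sup_{x}\Big[\mathbb EX_0-\frac1m\sum_kx_k\eta_k\Big]\Big\},\tag{6}$$

*where the minimum is over all candidates.*

Thus a random nonconvex optimization in $N_L$ variables reduces to Poisson averages at a single receptor.

### E. Antagonism and inhibition

Let a type be $\sigma=(a,\chi)$, with bounded affinity $a\ge0$ and efficacy $\chi\in[-1,1]$. Agonists have $\chi>0$, competitive antagonists have $\chi=0$, and inhibitors have $\chi<0$. For $d\ge0$, consider

$$R_i(c)=\frac{\sum_{j\sim i}\chi_{ij}a_{ij}c_j}{1+d\sum_{j\sim i}a_{ij}c_j}.\tag{7}$$

Let $\omega^*$ be a Poisson process of points $(\sigma,c^*)$ with intensity $\lambda\,\nu\otimes\gamma$, and let $R$ be its response. Put

$$b(\sigma)=a(\chi-dR),\qquad \Lambda_R(w)=\lambda\int(e^{wb}-1)\,d\nu,\qquad \Lambda_R^*(y)=\sup_w\,[wy-\Lambda_R(w)].$$

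**Theorem 2.** *Suppose that $a\chi\neq0$ with positive probability and that $\gamma$ is supported in a compact subinterval of $(0,1)$. For every $B>0$, the law (7) has capacity*

$$\kappa=\inf_t\ \mathbb E\,\Lambda_R^*\Big(\sum_{(\sigma,c^*)\in\omega^*}t(c^*)\,b(\sigma)\Big),\tag{8}$$

*where $t$ ranges over bounded measurable functions. Moreover, $\kappa\le\lambda$, and:*

1. *If there are no inhibitors, then $\kappa\ge\lambda_+e^{-\lambda_+}$, where $\lambda_+=\lambda\,\nu(a\chi>0)$.*
2. *If $d=0$, $a=1$, and $\chi=\pm1$ with inhibitory fraction $p$, then $\kappa\le\lambda(\sqrt{1-p}-\sqrt p)^2$.*
3. *If all true concentrations are equal, then $\kappa\le1+\ln2$.*

Whenever $m\kappa<1$, a metamer can be made by slightly altering the true components and compensating with traces of many foreign odorants. When $m\kappa>1$, decoding is a linear program, because Eq. (7) is linear in $c$ once the responses are given.

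Equation (8) also quantifies the value of silence proposed in [3]. Without inhibitors, each silent receptor contributes exactly $\lambda_+$, however many antagonists there are. If all ligands are agonists, the bound $\kappa\le\lambda$ shows that active receptors contribute no more on average than silent ones. Linear inhibition behaves differently: when it balances excitation, the capacity is zero.

### F. Cooperative binding

Part 3 of Theorem 2 bounds the capacity of competitive binding for every affinity distribution. Other nonlinearities escape this bound. Give receptor $i$ a Hill coefficient $\xi_i$ uniform on $\{1,2,3\}$, take equal affinities, and set

$$R_i(c)=\frac{\sum_{j\sim i}c_j^{\,\xi_i}}{1+\sum_{j\sim i}c_j^{\,\xi_i}}.\tag{9}$$

**Theorem 3.** *Let all true concentrations equal $1/2$, and let $B\ge1/2$. The capacity of the law (9) satisfies*

$$\kappa=\big(\tfrac12+o(1)\big)\ln\lambda\qquad\text{as }\lambda\to\infty,$$

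*uniformly in $B$. The limit (1) is taken first.*

The metamers that give the upper bound have exactly $K$ components, each at the true concentration. So, to leading order, telling the decoder the number and concentration of the components would not help it. The three receptor groups approximately measure $\sum c_j$, $\sum c_j^2$ and $\sum c_j^3$, which together leave little room for trace components. In this example the nonlinearity does the work of a sparsity prior.

## III. Discussion

For sparse random arrays, everything that mixtures can do to the response statistics is described by the inequalities (4). These inequalities do not involve the response function $F$. The response function only selects which attainable statistics count as a confusion. This separation lets one theorem cover saturation, antagonism, inhibition, synergy and cooperativity.

The choice of nonlinearity can matter by an unbounded factor. For the odors of Theorem 3, giving every receptor Hill coefficient one limits the capacity to $1+\ln2$, while three coefficients make it diverge with $\lambda$. It would be useful to know how much of this gain survives when concentrations and affinities are broadly distributed. Theorem 1 reduces this to a deterministic variational problem, which we have not solved in closed form.

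Our results have several limits. They are asymptotic, and we give no rate of convergence. Binding is independent across receptors and odorants, so chemical similarity is ignored. The true odor is typical, not chosen adversarially. Finally, Theorem 1 is an existence statement, and for general response laws it gives no efficient algorithm for decoding or for constructing metamers.

# Supplementary Information

Write $\ell=\ln(N_L/K)$, and note that $K=o(N_R)$. "With high probability" means with probability tending to one. The number of points of $\omega_k$ is $|\omega_k|$.

## I. Preliminary estimates

### A. Standard inequalities

The Donsker–Varadhan inequality states that $\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f$. Apply it conditionally on $\omega_0$. For admissible $Q$, and $f$ depending on $\omega_0$ and $(\omega_k)_{k\in A}$, this gives

$$\mathbb E_Qf\le\frac{\eta(A)}m+\mathbb E\ln\mathbb E_P[e^f\mid\omega_0].\tag{S1}$$

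We evaluate the last term using $\ln\mathbb E_P\exp\sum_{\sigma\in\omega_k}\varphi(\sigma)=\lambda\eta_k\int(e^\varphi-1)\,d\nu$.

We use three further facts.

- **Increasing increments.** If $P$ is a product measure and $k\notin A$, then $D(Q_{A\cup\{k\}}\|P_{A\cup\{k\}})-D(Q_A\|P_A)$ is nondecreasing in $A$. Indeed, it is the expected divergence of the conditional law of coordinate $k$ from its law under $P$. By convexity, further conditioning increases this.
- **Marton's inequality [22].** If $P$ is a product measure on $M$ coordinates, then $Q$ and $P$ have a coupling in which the expected number of differing coordinates is at most $\sqrt{MD(Q\|P)/2}$.
- **The Kolmogorov–Rogozin inequality [24].** Let $q_h(X)$ be the largest probability that $X$ gives to an interval of length $h$. For independent $X_i$, we have $q_h(\sum X_i)\le C\big[\sum(1-q_h(X_i))\big]^{-1/2}$, with $C$ absolute.

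### B. The foreign load

**Lemma S1.** *For an admissible law, put $Y=\sum_kc_k|\omega_k|$ and $\beta=\sum_k\eta_kc_k$. Then $\mathbb EY\le\beta(1/m+2\lambda)$. For fixed $m,\lambda,B$, these variables $Y$ form a uniformly integrable family.*

*Proof.* The first bound follows from (S1) with $f=|\omega_k|$.

For the second claim, put $A_z=\{k:c_k>z\}$ and $N_z=\sum_{k\in A_z}|\omega_k|$. Then $Y=\int_0^1N_z\,dz$ and $\beta=\int_0^1\eta(A_z)\,dz$. Given $\tau>0$, let $H=\lambda e^\tau/\tau$ and $f=\tau(N_z-H\eta(A_z))_+$. The Poisson formula gives $\mathbb E_Pe^f\le2$. Applying (S1) and integrating over $z$,

$$\mathbb E(Y-HB)_+\le(B/m+\ln2)/\tau .$$

The right side tends to zero as $\tau\to\infty$. ∎

In particular, the drives have uniformly bounded first moments, so $\mathcal A_m$ is compact.

### C. Finite records

Partition $\Sigma$, the label space and $[0,1]$ into finitely many cells of diameter at most $\varepsilon$. Fix an integer $H$. The *record* $y_k$ of $\omega_k$ lists its number of points in each cell, capped at $H$. For $\omega_0$ we use product cells, and also list the cell of $\xi$. The full record $y=(y_0,\dots,y_n)$ takes finitely many values. Let $p$ be its law under $P$.

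Let $\mathrm{osc}$ be a common modulus of continuity of $\psi$ and $c\psi$. Records have two properties.

**(R1)** Suppose two laws on configurations have record laws within $\zeta$ in total variation. Suppose each gives probability at most $\zeta$ to having $H$ or more points. Then the corresponding laws of $(\xi,U^*,U)$ are within $O(\zeta+\varepsilon+H\,\mathrm{osc}(\varepsilon))$. To see this, couple the records and match the points within each cell.

**(R2)** Any record law $q\ll p$ lifts to the law $Q$ with density $q(y)/p(y)$ relative to $P$. Since $P$ is a product, $D(Q_A\|P_A)=D(q_A\|p_A)$ for all $A$.

## II. Proof of Theorem 1

### A. Every candidate is close to $\mathcal A_m$

**Step 1: degrees.** Fix an integer $n$. There are $e^{O(N_R)}$ sets of at most $2nBK$ odorants. For each set, the number of bound pairs is binomial with mean $O(N_R)$. A Chernoff bound and a union bound show that, with high probability, all these numbers are at most $C_nN_R$.

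For a candidate $c$, put $Y_i=\sum_{j\sim i,\,j\notin\mathcal K}c_j$. Since $0\le c_j\le1$, the sum $\sum_iY_i$ is at most the total degree of the $\lceil BK\rceil$ most connected odorants. Hence $\sum_iY_i\le C_1N_R$ for all candidates simultaneously.

**Step 2: rounding.** Put $\delta=1/n$. Round each foreign $c_j$ independently to an adjacent multiple $\hat c_j$ of $\delta$, with $\mathbb E\hat c_j=c_j$. Leave the coordinates in $\mathcal K$ unchanged. Then $\mathrm{Var}\,\hat c_j\le\delta c_j$. Write

$$\hat c_j\psi(\sigma,\hat c_j)-c_j\psi(\sigma,c_j)=(\hat c_j-c_j)\psi(\sigma,c_j)+\hat c_j[\psi(\sigma,\hat c_j)-\psi(\sigma,c_j)].$$

Summing over $j\sim i$ gives

$$\mathbb E|u_i(\hat c)-u_i(c)|\le C\sqrt{\delta Y_i}+\mathrm{osc}(\delta)Y_i .$$

By Step 1, the average over $i$ is $O(\sqrt\delta+\mathrm{osc}(\delta))$.

To compare the measures $\mu$, group the foreign odorants by the grid interval containing $c_j$. Replacing a Lipschitz test function by a constant on each group costs $O(\delta)$. What remains is at most the sum over groups of $|\sum(\hat c_j-c_j)|/K$, whose mean is at most $\sqrt{B/K}$.

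By Markov's inequality, some outcome $\hat c$ has foreign total at most $(B+o(1))K$, and has $\Theta(\hat c)$ within $O(\sqrt\delta+\mathrm{osc}(\delta))+o(1)$ of $\Theta(c)$. It has at most $2nBK$ foreign components, at the levels $c_k=k/n$.

**Step 3: counting.** Fix a system of records, and condition on $c^*$. An *assignment* gives each odorant in $\mathcal K$ a cell for its candidate concentration, and places $n_k$ foreign odorants in class $k$, with $\sum n_k\le2nBK$. For a fixed assignment, the receptor records are independent with a common law $p'$. Their empirical $A$-marginal equals a given law $q_A$ with probability at most $\exp[-N_RD(q_A\|p'_A)]$.

This event depends only on the assignment of $\mathcal K$ and of the classes in $A$. For given sizes $n_k$, the number of these partial assignments is at most

$$e^{O(K)}\prod_{k\in A}\binom{N_L}{n_k}\le\exp\Big(\ell\sum_{k\in A}n_k+O(K)\Big).$$

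The numbers of size vectors and of empirical laws are polynomial in $N_R$. So, with high probability, the empirical record law $q$ of every assignment satisfies

$$D(q_A\|p'_A)\le\frac{\ell}{N_R}\sum_{k\in A}n_k+o(1)\qquad\text{for all }A.\tag{S2}$$

With high probability, the cell frequencies of $c^*$ are also within $o(1)$ of those of $\gamma$.

**Step 4: the limit.** Take any sequence of arrays satisfying these events, and any sequence of rounded candidates. Pass to a subsequence along which $q$, the ratios $n_k/K\to\eta_k$, and the joint cell frequencies of $(c_j^*,c_j)$ all converge. Choose $\pi$ with these limiting cell probabilities and first marginal $\gamma$.

By the Poisson limit theorem, $p'$ converges to the record law $p$ of this recipe. Lower semicontinuity turns (S2) into $mD(q_A\|p_A)\le\eta(A)$. In particular $q\ll p$, so classes with $\eta_k=0$ carry no points and can be dropped. By (R2), the lift of $q$ is admissible.

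By Step 1, the fraction of receptors with $H$ or more points is at most $C'_n/H$. By (R1), the original summaries are eventually within

$$O\big(\sqrt\delta+\mathrm{osc}(\delta)+C'_n/H+\varepsilon+H\,\mathrm{osc}(\varepsilon)\big)$$

of $\mathcal A_m$. Choose first $\delta$, then $H$, then $\varepsilon$ to make this arbitrarily small. Since the sequence was arbitrary, the bound is uniform over candidates.

### B. Every point of $\mathcal A_m$ is approached

By compactness, it suffices to approximate one admissible triple to any fixed accuracy. If the recipe has no foreign classes, this is the law of large numbers, so assume $n\ge1$.

**Step 1: a bounded density.** Choose records fine enough for (R1), and let $q$ be the record law of $Q$. Replace $q$ by $(1-\varepsilon)q+\varepsilon p$. By data processing and convexity, the constraints (4) still hold. The density $f=q/p$ is now bounded above and away from zero.

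Draw $c_j$ from $\pi(\cdot\mid c_j^*)$ for $j\in\mathcal K$, and condition on these pairs. Their empirical law and cell frequencies converge to those of $\pi$.

Give class $k$ a total of $n_k=\lfloor\eta_kK\rfloor$ *slots*, and put $J=\sum n_k$. Give each slot its own group of $G=\lfloor(N_L-K)/J\rfloor$ foreign odorants. Then $\ln G=\ell+O(1)$.

A selection $x\in\{1,\dots,G\}^J$ takes one odorant from each group, and so defines a candidate. For fixed $x$, the records $y_i(x)$ are independent, with a common law converging to $p$. Multiply $f$ by a factor $1+o(1)$ so that $\mathbb Ef(y_i(x))=1$.

**Step 2: planting.** Put $Z_x=\prod_if(y_i(x))$. Define a planted array by choosing $x$ uniformly and then weighting the original law by $Z_x$. The planted array has density $Z=G^{-J}\sum_xZ_x$. We claim that

$$D(\text{planted}\,\|\,\text{original})=\mathbb E_{\rm pl}\ln Z=o(N_R).\tag{S3}$$

By symmetry, fix the planted selection $x$. For a set $S$ of slots, let $f_{S,i}$ be the conditional expectation of $f(y_i(x))$ under the original law. The conditioning is on $\xi_i$, on the entries of row $i$ in $\mathcal K$, and on its entries for the odorants that $x$ selects in $S$.

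In the planted array, the unselected foreign odorants keep their original independent law. If $x'$ agrees with $x$ exactly on $S$, averaging $Z_{x'}$ over those odorants gives $\prod_if_{S,i}$. The fraction of such $x'$ is at most $G^{-|S|}$. Jensen's inequality therefore gives

$$\mathbb E_{\rm pl}\ln Z\le J\ln2+\mathbb E_{\rm pl}\max_S\Big[\sum_i\ln f_{S,i}-|S|\ln G\Big].\tag{S4}$$

For each $S$, the variables $\ln f_{S,i}$ are independent and uniformly bounded. Their mean $D(S)$ is the relative entropy between a planted row and an original row, both restricted to the conditioning data. There are $2^J$ sets $S$. By Hoeffding's inequality, replacing each sum in (S4) by $N_RD(S)$ changes the expectation by $O(\sqrt{JN_R})=o(N_R)$.

The quantity $D(S)$ depends only on the fractions $t_k$ of the slots of each class that lie in $S$. By increasing increments, it is convex in each $t_k$ separately. At the corner where $S$ consists of the classes in $A$, it equals $D(q_A\|p_A)+o(1)$. Interpolating between the corners,

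$$D(S)\le\sum_A\prod_{k\in A}t_k\prod_{k\notin A}(1-t_k)\,\frac{\eta(A)}m+o(1)=\frac1m\sum_kt_k\eta_k+o(1).$$

Thus $N_RD(S)\le|S|\ln G+o(N_R)$, uniformly in $S$. Since $J=o(N_R)$, this proves (S3).

**Step 3: transfer.** In the planted array, the empirical record law of $x$ converges to $q$ by the law of large numbers. The original array has independent rows. By (S3) and Marton's inequality, the two arrays can be coupled to differ in $o(N_R)$ rows in expectation.

So, with high probability, the original array also has a selection whose empirical record law is $q+o(1)$. By (R1), its summary approximates the given triple. ∎

## III. Noise and fitting

By Theorem 1, the left side of Eq. (6) converges to the infimum of $\mathbb E_Q\rho+\mathrm{Pen}$ over recipes and admissible laws. Fix a recipe, and write $D_A=D(Q_A\|P_A)$.

Among laws with $Q_\emptyset=P_\emptyset$ and finite relative entropy, the remaining constraints (4) are convex. They hold strictly at $Q=P$. Lagrange duality gives

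$$\inf_{Q\text{ admissible}}\mathbb E_Q\rho=\sup_{z_A\ge0}\ \inf_Q\Big[\mathbb E_Q\rho+\sum_{A\neq\emptyset}z_A\big(D_A-\eta(A)/m\big)\Big].$$

Put $x_k=\sum_{A\ni k}z_A$, and order the classes so that $x_1\ge\dots\ge x_n$. Let $I_k=D_{\{1,\dots,k\}}-D_{\{1,\dots,k-1\}}$. Increasing increments give $D_A\le\sum_{k\in A}I_k$, and hence $\sum_Az_AD_A\le\sum_kx_kI_k$. Equality holds for every $Q$ when $z$ is supported on the sets $\{1,\dots,k\}$. The dual value is therefore

$$\sup_{x\ge0}\ \inf_Q\Big[\mathbb E_Q\rho+\sum_kx_kI_k-\frac1m\sum_kx_k\eta_k\Big].$$

Adding $\varepsilon$ to every $x_k$ lowers the inner value by at most $O(\varepsilon)$, so we may take $x>0$.

Now $I_k$ is the conditional relative entropy of $\omega_k$ given $\omega_0,\dots,\omega_{k-1}$. Minimize over these conditional laws in the order $k=n,\dots,1$, using

$$\inf_Q[\mathbb E_QX+xD(Q\|P)]=-x\ln\mathbb E_Pe^{-X/x}.$$

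This gives the recursion (5) and proves Corollary 2. ∎

## IV. Antagonism and inhibition

Let $\kappa'$ denote the right side of Eq. (8). Since $|dR|\le1$, the function $b$ is uniformly bounded. For a configuration, put

$$V=\sum_kc_k\sum_{\sigma\in\omega_k}b(\sigma),\qquad W=\sum_{(\sigma,c^*,c)\in\omega_0}(c^*-c)\,b(\sigma).$$

If $R'$ is the response to the candidate, Eq. (7) gives

$$(R'-R)\Big(1+d\sum ac\Big)=V-W,\tag{S5}$$

where the sum runs over all bound components of the candidate.

### A. Metamers exist when $m\kappa'<1$

Choose a bounded $t$ such that $T=\sum_{\omega^*}t(c^*)b(\sigma)$ satisfies $m\,\mathbb E\Lambda_R^*(T)<1$. For almost every $\omega^*$ there is a bounded function $g\ge0$ on $\Sigma$ with

$$\lambda\int gb\,d\nu=T,\qquad\lambda\int(g\ln g-g+1)\,d\nu=\Lambda_R^*(T).$$

If $T=\Lambda_R'(w)$ for some $w$, take $g=e^{wb}$. Otherwise, finiteness of $\Lambda_R^*(T)$ forces $T=0$ and $b$ to have one sign. In that case take $g=\mathbf 1\{b=0\}$.

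Choose $\beta\in(0,B]$ small enough that $c^*-\beta t(c^*)\in[0,1]$, and let $\pi$ be the law of $(c^*,c^*-\beta t(c^*))$. Use one foreign class, with $c_1=\delta$ and $\eta_1=\beta/\delta$. Given $\omega_0$, let $\omega_1$ be Poisson with intensity $\lambda\eta_1g\,\nu$. The relative entropy is $\eta_1\mathbb E\Lambda_R^*(T)\le\eta_1/m$, so this law is admissible.

As $\delta\to0$, the law of large numbers gives $V\to\beta T=W$ in probability. By (S5), the limit is a point of $\mathcal A_m$ with $\Delta=0$ and $\mathrm{err}\ge\beta$.

### B. There are no metamers when $m\kappa'>1$

Take admissible laws, indexed by $n$, that converge to a point with $\Delta=0$. Let their foreign totals be $\beta_n\to\beta$. By (S5) and tightness, $V-W\to0$ in probability. By Lemma S1, $\mathbb E|V-W|\to0$.

Suppose $\beta>0$. Let $w$ be any bounded function of $\omega^*$. Apply (S1) to $f=w\sum_{\omega_k}b$, multiply by $c_k$, and sum over $k$:

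$$\mathbb E[wV]\le\beta_n\big(1/m+\mathbb E\Lambda_R(w)\big).$$

Put $\tau_n(c^*)=c^*-\mathbb E_{\pi_n}[c\mid c^*]$. Then $\mathbb E[wW]=\mathbb E\big[w\sum_{\omega^*}\tau_n(c^*)b\big]$. This expression is the integral of $\tau_n$ against a fixed function in $L^1(\gamma)$. Since $|\tau_n|\le1$, we may pass to a weak-* limit $\tau$ in $L^\infty(\gamma)$. With $t=\tau/\beta$, we obtain

$$\mathbb E\Big[w\sum_{\omega^*}t(c^*)b-\Lambda_R(w)\Big]\le\frac1m$$

for every bounded $w$. Optimize pointwise over $|w|\le H$, and let $H\to\infty$ by monotone convergence. This gives $\kappa'\le1/m$, a contradiction.

Hence $\beta=0$. Lemma S1 gives $\mathbb E|V|\to0$, so $\mathbb E|W|\to0$. When $\omega_0$ has exactly one point,

$$|W|=|c^*-c|\,\frac{a|\chi|}{1+dac^*}.$$

Since $a\chi\ne0$ with positive probability, $\int|c^*-c|\,d\pi_n\to0$. The limit therefore has $\mathrm{err}=0$. This proves Eq. (8).

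### C. The bounds on $\kappa$

Taking $t=0$ gives $\kappa\le\mathbb E\Lambda_R^*(0)\le\lambda$.

For part 1, the event $R=0$ has probability $e^{-\lambda_+}$. On it, $b=a\chi\ge0$, and $b$ vanishes at every point of $\omega^*$. The integrand in Eq. (8) then equals $\Lambda_0^*(0)=\lambda_+$ for every $t$. Elsewhere it is nonnegative.

For part 2, take $t=0$ and compute $\Lambda_R^*(0)=\lambda\big(1-2\sqrt{p(1-p)}\big)$.

For part 3, let the common concentration be $c_0$ and take $t=1$. Then $\sum_{\omega^*}b=R/c_0$. Let $\tilde\omega$ be an independent copy of $\omega^*$, with response $\tilde R$. The quantity $\sum_{\tilde\omega}b-R/c_0$ has the sign of $\tilde R-R$. Chernoff's bound therefore gives

$$\Lambda_R^*(R/c_0)\le-\ln\min\{\mathbb P(\tilde R\ge R\mid R),\ \mathbb P(\tilde R\le R\mid R)\}.$$

The minimum is at most $z$ with probability at most $2z$. Thus $\kappa\le\int_0^\infty\min(1,2e^{-y})\,dy=1+\ln2$. ∎

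## V. Cooperative binding

### A. Upper bound

Remove all true components, and use one foreign class with $c_1=1/2$ and $\eta_1=1$. Let $Q$ force $|\omega_1|=|\omega_0|$. All responses are unchanged. The relative entropy equals the entropy of a Poisson variable of mean $\lambda$. Hence $\kappa\le\frac12\ln\lambda+O(1)$.

### B. Lower bound

Rescale concentrations so that the true value is $1$ and candidates lie in $[0,2]$. Put $L=\ln\lambda$ and $\varepsilon=L/\sqrt\lambda$. Suppose a metamer exists with $1/m\le L$. We show that $1/m\ge(\frac12-o(1))L$. In this section, constants are absolute and $o(1)$ refers to $\lambda\to\infty$.

For an admissible law, put

$$\beta=\sum_k\eta_kc_k,\qquad V=\sum_kc_k^{\,\xi}|\omega_k|,\qquad W=\sum_{\omega_0}(1-c^{\,\xi}).$$

The two responses agree exactly when $V=W$. By Lemma S1, $\mathbb E|V-W|$ tends to zero along admissible laws converging to the metamer.

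**Step 1: three moments.** Apply (S1) to $f=\pm\varepsilon|\omega_k|\mathbf 1\{\xi=n\}$. For large $\lambda$, this gives

$$\big|\,\mathbb E[\,|\omega_k|\mid\xi=n\,]-\lambda\eta_k\big|\le2\varepsilon\lambda\eta_k .$$

Comparing the conditional means of $V$ and $W$,

$$\sum_k\eta_kc_k^n+\int c^n\,d\pi=1+O\big(\varepsilon\beta+\mathbb E|V-W|/\lambda\big),\qquad n=1,2,3.\tag{S6}$$

If the metamer had zero foreign total, (S6) would give $c=1$ almost surely under $\pi$, and hence $\mathrm{err}=0$. So its foreign total is positive. We may therefore fix an admissible law with $\beta>0$ and $\mathbb E|V-W|\le\beta/\lambda$.

The case $n=1$ of (S6) gives $\beta\le1+o(1)$. Combining the three cases with coefficients $1,-2,1$ gives

$$\sum_k\eta_kc_k(1-c_k)^2=O(\varepsilon\beta).\tag{S7}$$

Call a class *large* if $c_k\ge1/2$. By (S7), the other classes have total $\sum\eta_kc_k=O(\varepsilon\beta)$. By (S7) and Cauchy–Schwarz, the large classes have $\eta_+:=\sum\eta_k=(1+o(1))\beta$.

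Let $A=\{k:c_k>\varepsilon L\}$. The classes in $A$ that are not large contribute $O(\beta/L)$ to $\eta(A)$. Thus

$$D(Q_A\|P_A)\le\eta(A)/m=(1+o(1))\beta/m.\tag{S8}$$

**Step 2: trace components have little effect.** Let $A'$ be the set of classes with $c_k\in(z/2,z]$, where $z\le\varepsilon L$. Write $\eta'=\eta(A')$. Let $X$ be their contribution to $V$, minus its mean under $P$ given $\xi$.

For $0<\theta z\le1$, we have $\ln\mathbb E_P[e^{\pm\theta X}\mid\omega_0]\le\lambda\eta'\theta^2z^2$. Applying (S1) to $\theta|X|$ gives

$$\mathbb E|X|\le(1+L\eta')/\theta+\lambda\eta'\theta z^2 .$$

If $\lambda\eta'\ge2$, choose $\theta z=\sqrt{(1+L\eta')/(\lambda\eta')}\le1$. If $\lambda\eta'<2$, use instead $\mathbb E|X|\le3z\lambda\eta'$, which follows from Step 1. In both cases,

$$\mathbb E|X|\le Cz\big(\sqrt{\lambda\eta'}+\eta'\sqrt{\lambda L}\big).$$

Sum over $z=2^{-j}\varepsilon L$ for $j\ge0$, using $\sum z\eta'=O(\varepsilon\beta)$. The total is $O(L^{3/2}\sqrt\beta)$.

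Let $V_A$ be the contribution of the classes in $A$ to $V$. We have shown that there is a function $v(\xi)$ with $\mathbb E|V_A+v(\xi)-W|=O(L^{3/2}\sqrt\beta)$. So the event

$$E=\{|V_A+v(\xi)-W|\le L^2\sqrt\beta\}$$

has $Q(E)=1-o(1)$. It depends only on $\omega_0$ and the classes in $A$.

**Step 3: the case $\beta\ge\lambda^{-1/2}$.** Under $P$, given $\omega_0$, the large classes contribute to $V_A$ an independent compound Poisson variable. It has $\lambda\eta_+$ expected jumps, each at least $1/8$. Split it into $\lfloor\lambda\eta_+\rfloor$ independent, identically distributed pieces. Each piece has $q_{1/16}\le1-e^{-2}$. The Kolmogorov–Rogozin inequality gives $P(E)\le CL^2/\sqrt{\lambda\beta}$. Therefore

$$D(Q_A\|P_A)\ge Q(E)\ln\frac1{P(E)}-\ln2\ge\big(\tfrac12-o(1)\big)\ln(\lambda\beta).$$

The function $\ln(\lambda\beta)/\beta$ decreases in $\beta$ over this range, and $\beta\le1+o(1)$. With (S8), this gives $1/m\ge(\frac12-o(1))L$.

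**Step 4: the case $\beta<\lambda^{-1/2}$ is impossible.** Here the right side of (S8) is $o(1)$, so Pinsker's inequality gives $P(E)=1-o(1)$. The window defining $E$ has length $o(1)$.

Under $P$, the variable $V_A$ contains an independent summand that is zero with probability $e^{-\theta}$ and at least $1/8$ otherwise, where $\theta=\min(1,\lambda\eta_+)$. Hence $P(E)\le\max(e^{-\theta},1-e^{-\theta})$. This forces $\lambda\beta=o(1)$.

It follows that $\mathbb EV=O(\lambda\beta)=o(1)$. The event $E'=\{W<1/16\}$, which depends only on $\omega_0$, then has probability $1-o(1)$. Let $N_+$ count the bound ligands in large classes. On $E'$ we have $N_+\le16|V-W|$, so $\mathbb E[N_+\mathbf 1_{E'}]\le16\beta/\lambda$. Applying (S1) to $f=-N_+\mathbf 1_{E'}$ gives

$$\frac{\eta(A)}m\ge(1-e^{-1})\lambda\eta_+P(E')-\frac{16\beta}\lambda\ge\frac{\lambda\beta}2$$

for large $\lambda$. The left side is at most $2L\beta$, a contradiction. This proves Theorem 3. ∎
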